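# Excluded Minors Separate Local Search from Exact Bayesian Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks are commonly learned by hill climbing inside a super-structure, an undirected graph that specifies which nodes may become adjacent. To escape poor local optima one would like to examine all networks within $k$ arc additions, deletions, or reversals of the current one. Ordyniak and Szeider (UAI 2010) showed that the treewidth and the maximum degree of the super-structure do not distinguish this problem from exact learning. They asked for parameters that do.

*Results:* We answer their question. If the super-structure has maximum degree $d$ and no $K_h$-minor, then the best network in the $k$-neighborhood can be found in polynomial time, where the order of the polynomial is independent of $k$, $d$, and $h$. This holds for arbitrary local scores and an arbitrary current network. Exact learning is NP-hard already for $d=3$ and $h=5$. We also show that local search is W[1]-hard on planar super-structures of unbounded degree. Together with known results, this classifies both problems on every minor-closed class of super-structures, with and without a degree bound.

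*Keywords:* Bayesian structure learning, local search, super-structure, graph minors, fixed-parameter tractability

## 1 Introduction

Finding a Bayesian network of maximum score is NP-hard (Chickering 1996). A standard remedy is to improve a network repeatedly by adding, deleting, or reversing an arc (Heckerman, Geiger, & Chickering 1995), often inside a precomputed *super-structure* (Tsamardinos, Brown, & Aliferis 2006; Perrier, Imoto, & Miyano 2008). In *$k$-local search* one step may consist of $k$ such operations. Exhaustive search then takes time $n^{O(k)}$ per step on $n$ nodes.

Ordyniak and Szeider (2010; 2013) investigated whether restrictions on the super-structure can remove $k$ from the exponent. They proved that $k$-local search is W[1]-hard for maximum degree 3, and also when treewidth is an additional parameter. If degree and treewidth are both bounded, then even exact learning takes linear time. They asked for graph parameters that separate local search from exact learning.

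We show that the degree together with the size of an excluded clique minor gives such a separation.

(1) On super-structures of maximum degree $d$ without a $K_h$-minor, the best network in the $k$-neighborhood can be found in time $\varphi(k,d,h)\cdot N^{O(1)}$. Here $N$ is the input size and $\varphi$ is computable.

(2) Exact learning is NP-hard on planar super-structures of maximum degree 3.

Result (1) is our main theorem, and (2) is an easy observation. By the hardness result for degree 3, the excluded minor cannot be dropped from (1). Neither can the degree bound:

(3) $k$-local search is W[1]-hard on planar super-structures.

Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we obtain a complete classification.

(4) Let $\mathcal C$ be a minor-closed class of super-structures. Exact learning is polynomial on $\mathcal C$ if and only if $\mathcal C$ omits a planar graph. The same condition characterizes when local search is fixed-parameter tractable in $k$. Local search is fixed-parameter tractable in $k+d$ if and only if $\mathcal C$ omits any graph at all.

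Fellows et al. (2012) obtained fixed-parameter local search algorithms on sparse graphs for undirected problems such as Vertex Cover. First-order logic with connectivity in a specified undirected subgraph is tractable on minor-free graphs (Mählmann et al. 2026). These results do not address directed reachability, which decides whether changes at distant places together create a cycle. For Bayesian networks, Ganian and Korchemna (2021) found further parameters that make exact learning tractable. Grüttemeier, Komusiewicz, and Morawietz (2021) gave fixed-parameter algorithms for neighborhoods defined by inversions of a topological ordering. Those neighborhoods do not contain ours, since one new arc may require arbitrarily many inversions. To our knowledge, (1) is new even for planar super-structures of degree 3.

Our algorithm rests on a structural alternative for every acyclic modification. Either its changes split into two groups that can be optimized independently under suitable boundary conditions, or the approximate location of one change nearly determines the locations of all others. In the first case we recurse with smaller $k$. In the second we recurse on a few much smaller sets of candidate nodes.

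We use the shifting technique of Baker (1994), and the layers and separators made of directed paths that were introduced by Thorup (2004); see also Abraham and Gavoille (2006). Our partitions are inspired by the methods behind twin-width (Guillemot & Marx 2014; Bonnet et al. 2022).

## 2 Preliminaries

### 2.1 Graphs, Minors, and Forests

The *skeleton* of a digraph is its underlying undirected graph, and $P_D(v)$ is the set of parents of $v$ in a digraph $D$. Paths and walks in digraphs are directed, and a path may be a single node.

A *minor* of a graph is obtained from a subgraph by contracting edges. There is a computable $\delta=\delta(h)$ such that every simple $K_h$-minor-free graph on $n$ nodes has at most $\delta n$ edges (Mader 1967).

In a rooted forest, a *vertical path* joins a node to an ancestor, and a *root path* joins a node to its root. The *top* of a subtree is its node nearest to the root.

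### 2.2 Parameterized Complexity

A problem is *fixed-parameter tractable* (FPT) in $k$ if it can be solved in time $\varphi(k)N^{O(1)}$ for a computable $\varphi$. A W[1]-hard problem has no such algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$; see Cygan et al. (2015).

We use *universal sets* (Naor, Schulman, & Srinivasan 1995). In FPT time one can construct $2^{O(q)}\log n$ two-colorings of an $n$-element set such that every two-coloring of at most $q$ elements extends to one of them.

### 2.3 Tree Decompositions

A *tree decomposition* of $G$ assigns a *bag* of nodes of $G$ to each vertex of a tree. Every edge must lie in a bag, and the bags containing any given node must form a non-empty subtree. The *torso* of a bag is the graph it induces, with its intersections with adjacent bags turned into cliques.

**Fact 1** (Robertson & Seymour 2003; Grohe, Kawarabayashi, & Reed 2013). *There is a computable $a=a(h)\ge1$ such that every $K_h$-minor-free graph has a tree decomposition with the following properties.*

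- *Adjacent bags share at most $a$ nodes.*
- *After deleting at most $a$ apex nodes, each torso is the union of a graph $G_0$ embedded in a surface of Euler genus at most $a$ and at most $a$ disjoint vortices.*
- *Each vortex meets $G_0$ exactly in nodes $x_1,\dots,x_m$ that lie in this order on the boundary of its own empty disc. It has a path decomposition $(B_1,\dots,B_m)$ with $x_i\in B_i$ and $|B_i|\le a$.*

*This structure can be computed in time FPT in $h$.*

**Fact 2** (Dujmović, Morin, & Wood 2017, proof of Theorem 12). *Given a graph embedded in a surface of Euler genus $\gamma$ and a rooted spanning tree, one can compute in polynomial time a tree decomposition whose bags are unions of at most $2\gamma+3$ root paths.*

The cited proof takes a breadth-first tree, but uses this choice only to count nodes per layer.

## 3 Bayesian Structure Learning and Local Search

We use the framework of Ordyniak and Szeider (2010). A *local score function* $f$ assigns a number $f(v,P)\ge0$ to each node $v$ and parent set $P$. It is given by its non-zero entries. The score of a DAG $D$ is $f(D)=\sum_v f(v,P_D(v))$, and *exact learning* asks for a DAG of maximum score.

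The *super-structure* $S_f$ has an edge $\{u,v\}$ whenever $f(v,P)>0$ for some $P\ni u$. A DAG is *admissible* if its skeleton is a subgraph of $S_f$.

Let $\mathbb O\subseteq\{\text{ADD},\text{DEL},\text{REV}\}$ be a set of arc operations. It is *non-trivial* if it contains REV or both ADD and DEL.

> $k$-$\mathbb O$-LOCAL SEARCH
>
> *Instance:* A local score function $f$, an admissible DAG $D$, and an integer $k$.
>
> *Question:* Can a DAG of higher score be obtained from $D$ by at most $k$ operations from $\mathbb O$?

Adding an arc outside $S_f$ never helps. We therefore consider only *modifications* $D'$ of $D$ in which each edge of $S_f$ is absent or has one direction, and no other arcs occur.

The *terminals* of $D'$ are the ends of the edges on which $D$ and $D'$ differ. The *cost* of $D'$ is the least number of operations producing it, and its *gain* is $f(D')-f(D)$. A modification of cost at most $k$ has at most $2k$ terminals. Modifications with disjoint sets of terminals can be combined, and their costs and gains add.

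## 4 An Algorithm for $k$-Neighborhood Local Search

**Theorem 1.** *Let $S_f$ have maximum degree at most $d$ and no $K_h$-minor. For every $\mathbb O$, a DAG of maximum score among those obtainable from $D$ by at most $k$ operations from $\mathbb O$ can be found deterministically in time $\varphi(k,d,h)\cdot N^{O(1)}$, where $\varphi$ is computable.*

Section 4.1 generalizes the problem so that it supports recursion. Sections 4.2 and 4.3 construct the small candidate sets. Sections 4.4 and 4.5 show that a solution whose terminals lie in none of these sets can be split. Section 4.6 assembles the algorithm.

### 4.1 Tasks

Fix a $K_h$-minor-free graph $G$ of maximum degree at most $d$, with a rooted spanning tree $T_0$. Fix a DAG $D$ on $V(G)$ whose skeleton lies in $G$, and a topological ordering $\pi$ of $D$.

A *task* consists of:

- a partition of $V(G)$ into *frozen* nodes $Z$ and *free* nodes $W$;
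- values $\mathrm{out}(z)\in\mathbb R\cup\{-\infty\}$ and $\mathrm{in}(z)\in\mathbb R\cup\{+\infty\}$ for $z\in Z$, the finite ones being called *bounds*;
- a set $U\subseteq W$ and a budget $k$.

A *solution* is a modification $D'$ of cost at most $k$, with all terminals in $U$, such that

1. $D'[W]$ is acyclic, and
2. $\mathrm{out}(z)<\mathrm{in}(z')$ for every walk in $D'$ from $z\in Z$ to $z'\in Z$ whose interior is non-empty and lies in $W$.

These two conditions hold if and only if $D'$ has a *labeling*. This is a map $\sigma:W\to\mathbb R$ that increases strictly along the arcs of $D'[W]$ and satisfies $\mathrm{out}(z)<\sigma(v)$ for arcs $(z,v)$ and $\sigma(v)<\mathrm{in}(z)$ for arcs $(v,z)$.

A task has *order* at most $p$ if $G[Z]$ has at most $p$ components, there are at most $p$ distinct bounds, and the nodes of every vertical path of $T_0$ inside $W$ can be partitioned into at most $p$ paths of $D$.

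**Proposition 1.** *One can find a solution of maximum gain, or decide that none exists, in time FPT in $k+p+d+h$.*

From now on, *bounded* means bounded by a computable function of $k,p,d,h$.

### 4.2 Cutting Spanning Forests

In this subsection $F$ is a rooted spanning forest of $G$ with $q$ roots, and $\mathcal A$ is a partition of $V(G)$ into $t$ subtrees of $F$.

**Lemma 1** (marking). *One can find in polynomial time a set $M$ of at most $t$ nodes such that, for each $A\in\mathcal A$, every component of the forest $A-M$ is adjacent in $G$ to fewer than $8\delta$ other members of $\mathcal A$.*

*Proof.* Within each $A$, repeatedly choose a lowest node whose remaining subtree is adjacent to at least $8\delta$ other members. Put the node into $M$ and remove that subtree. The resulting set has the required adjacency property.

To bound $|M|$, color the members of $\mathcal A$ red or blue at random. Contract each blue member and each removed subtree of a red member, and delete everything else. This gives a minor with at most $t+|M|$ nodes and, in expectation, at least $2\delta|M|$ edges. Hence $2\delta|M|\le\delta(t+|M|)$. □

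The next proof treats vortices in the manner of Grohe (2003).

**Lemma 2** (decomposition). *In time FPT in $h+d+q$ one can find a tree decomposition of $G$ in which each bag is covered by at most $c(h,d,q)$ root paths of $F$, where $c$ is computable.*

*Proof.* Apply Fact 1. It suffices to decompose each torso, since the decompositions can be glued along the shared cliques.

Consider the torso of a bag $X$. For $v\in X$ let $\mathrm{up}(v)$ be its nearest proper $F$-ancestor in $X$. The neighbors of any component of $G-X$ form a clique of size at most $a$ in the torso. Hence $v$ and $\mathrm{up}(v)$ are adjacent in the torso.

Call $v$ *exceptional* if $\mathrm{up}(v)$ is undefined or is an apex. Such a node is the first node of $X$ on a downward path from a root or from a child of an apex. There are at most $q+da$ starting points, and each accounts for at most $a$ exceptional nodes.

Add to $G_0$ the path $x_1\dots x_m$ of every vortex. Add also a new node $o$ adjacent to all nodes $x_i$ and all exceptional nodes of $G_0$. Each vortex and each exceptional node increases the Euler genus by at most 2.

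Give the neighbors of $o$ the parent $o$. Give every other $v\in V(G_0)$ the parent $\mathrm{up}(v)$, which lies in $G_0$. Apart from $o$, each root path of this tree is contained in a root path of $F$ and contains at most one node $x_i$.

Apply Fact 2. In every bag, replace $o$ by the apex nodes and each $x_i$ by $B_i$. Because of the added paths, this is a tree decomposition of the torso. □

**Lemma 3** (separation). *In time FPT in $h+d+q+t$ one can find a union $S$ of root paths that contains the top of every member of $\mathcal A$, such that each component of $G-S$ meets fewer than $h$ members. The number of root paths is at most a computable function of $h,d,q,t$.*

*Proof.* Fix distinct $A_1,\dots,A_h\in\mathcal A$. Call a connected set *bad* if it is closed under $F$-descendants, meets every $A_i$, and contains none of their tops.

There are no $h$ disjoint bad sets. Otherwise, removing them from each $A_i$ would leave a subtree adjacent to all of them. This would give a $K_{h,h}$-minor and thus a $K_h$-minor.

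Root the decomposition of Lemma 2. Repeatedly select a lowest bag such that the bags of its subtree contain a bad set avoiding all bags selected before. The bad sets found in this way are disjoint. So fewer than $h$ bags are selected, and they meet all bad sets.

Do this for all choices of $A_1,\dots,A_h$. Let $S$ consist of the root paths covering the selected bags and the root paths of all tops. A component of $G-S$ is closed under descendants, contains no top, and is not bad for any choice. □

### 4.3 Frames

A *frame* is a non-empty list of $s$ paths of $D[W]$, which may intersect. Let $\Sigma$ be the set of their nodes. The nodes of $Z\cup\Sigma$ are *anchors*, and all other nodes are *inner*. We require the root of $T_0$ to be an anchor.

A *route* in a digraph is a walk with at least one arc whose ends are anchors and whose other nodes are inner. A single arc between two nodes of $Z$ does not count as a route.

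**Gauges.** Each path of the frame defines an *out-gauge* and an *in-gauge*, whose *stations* are the nodes of the path in their order. Each bound $\theta$ defines an out-gauge with the single station $\{z:\mathrm{out}(z)=\theta\}$ and an in-gauge with the single station $\{z:\mathrm{in}(z)=\theta\}$.

Let $v$ be inner. For an out-gauge $g$, let $\alpha_g(v)$ be the last station that reaches $v$ in $D$ through inner nodes. For an in-gauge $g$, let $\alpha_g(v)$ be the first station that $v$ reaches in this way. Either may be undefined.

**Forests.** The *base forest* on the anchors consists of a rooted spanning tree of each component of $G[Z]$, together with the following edges. The parent of $v\in\Sigma$ is its predecessor, if any, on the first path of the frame containing $v$.

For each gauge $g$ we extend the base forest to a spanning forest $F_g$. If $\alpha_g(v)$ is defined, the parent of $v$ is its neighbor on a path witnessing $\alpha_g(v)$. This parent belongs to that station or has the same value of $\alpha_g$. Every other inner node keeps its parent in $T_0$.

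An extension of the base forest is *regular* if it has no further roots and the inner nodes of each root path can be partitioned into at most $p+1$ paths of $D$. Each $F_g$ is regular.

**Marks.** Let $M\subseteq V(G)$ be a set of *marks*, and order $\Sigma$ by $\pi$.

- A *slab* is a single marked node of $\Sigma$ or a maximal interval of unmarked nodes of $\Sigma$.
- A *cell* is a non-empty intersection of a slab with a path of the frame. It is a subpath $I$, with ends $\mathrm{first}(I)$ and $\mathrm{last}(I)$. When we speak of the cells of a gauge defined by a bound, we mean its single station.
- The *pieces* of a regular forest are the subtrees obtained by deleting all edges at marks and all base edges between different slabs.

We write $M$-cell and $M$-piece when $M$ needs to be specified. Call $M$ *closed* if, for every marked inner node and every gauge $g$, the first anchor on its root path in $F_g$ is marked.

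In this subsection, constants in $O(\cdot)$ depend only on $s,p,d,h$ and on the integer $R$ introduced below. The top of a piece is a root in $Z$, a mark, a child of a mark, or the first node of a cell. This gives the first two of the following properties, and the third follows from the definition of a closed set.

- **(P1)** There are $O(|M|+1)$ cells and pieces. Adding marks refines them.
- **(P2)** A slab meets at most $s$ pieces, and a piece meets at most one slab. For $v\in\Sigma$, the top of its piece is the same in all regular forests.
- **(P3)** If $M$ is closed and $\alpha_g(v)$ lies in a cell with at least two stations, then $v$ and $\alpha_g(v)$ lie in the same piece of $F_g$.

**Positions.** Let $\mathcal F$ be a set of regular forests that includes every $F_g$, and put $r=s^2+(s+1)h$. Two nodes are *close* if, for every $F\in\mathcal F$, their pieces have distance at most $r$ in the graph obtained from $G$ by contracting the pieces of $F$.

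A *position* is a pair $(g,v)$ of a gauge and a node. Its piece is the piece of $v$ in $F_g$.

Let $g$ be an out-gauge and $g'$ an in-gauge, with $\alpha_g(u)$ and $\alpha_{g'}(w)$ defined. Let $x$ be the last station in the cell of $\alpha_g(u)$, and $y$ the first station in the cell of $\alpha_{g'}(w)$. The positions $(g,u)$ and $(g',w)$ are *opposed* if $D$ has no route from a station at or after $x$ to a station at or before $y$.

The *position graph* $\Gamma$ has three kinds of edges:

- **(E1)** between $(g,v)$ and $(g,v')$ if their pieces are equal or adjacent in $G$;
- **(E2)** between $(g,v)$ and $(g',v)$ if $v\in\Sigma$;
- **(E3)** between opposed positions $(g,u)$ and $(g',w)$ if $u$ and $w$ are close.

**Lemma 4** (small candidate sets). *Given a frame, an integer $R$, and a rational $\varepsilon>0$, one can compute a closed set $M$, a set $\mathcal F$, and a family $\mathcal X$ of subsets of $U$ with the following properties.*

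1. *For every ball of radius $R$ in $\Gamma$, some $X\in\mathcal X$ contains all nodes of $U$ that occur in its positions.*
2. *If $|U|$ exceeds a threshold $t$, then $\sum_{X\in\mathcal X}|X|^2\le\varepsilon|U|^2$.*

*The numbers $t,|M|,|\mathcal F|,|\mathcal X|$ are at most a computable function of $s,p,d,h,R,1/\varepsilon$, and the running time is FPT in these parameters.*

*Proof.* We choose $t$ at the end. Take a closed set $M_0$ of size $O(t)$ such that each $M_0$-piece of each $F_g$ contains at most $\max(1,|U|/t)$ nodes of $U$. We construct closed sets $M_0\subseteq\dots\subseteq M_R=M$. Writing $m_i=|M_i|+2$, we shall have $m_{i+1}=O(m_i\log m_i)$ and the following property.

> $(*)$ From the $M_{i+1}$-piece of a position one can compute a list of $O(\log m_i)$ pieces that includes the $M_i$-piece of the position and of each of its neighbors in $\Gamma$.

For edges (E1), add the marks of Lemma 1 for the $M_i$-pieces of every $F_g$. Each new piece is then adjacent to $O(1)$ old pieces; for a marked singleton this follows from the degree bound. Edges (E2) are covered by (P2).

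For (E3), we show how to pass from an out-gauge $g$ to an in-gauge $g'$. The other direction is symmetric.

*Construction.* Let $I_1,\dots,I_m$ be the $M_i$-cells of $g'$ in order. Let $x_j$ be the last station of $g$ with a route to $I_1\cup\dots\cup I_j$. Put $x_j=-\infty$ if there is none, and in particular $x_0=-\infty$. If $g$ is a path, mark all stations $x_j$.

For each dyadic interval $J\subseteq\{1,\dots,m\}$, consider the sets of inner nodes
$$A_J=\{v:\alpha_g(v)>x_{\max J}\},\qquad B_J=\Big\{v:\alpha_{g'}(v)\in\bigcup_{j\in J}I_j\Big\}.$$
They are disjoint by the definition of $x_{\max J}$. Extend the base forest using the parents of $F_g$ on $A_J$, those of $F_{g'}$ on $B_J$, and those of $T_0$ on the other inner nodes. This gives a regular forest $F_J$, which we add to $\mathcal F$.

Let $N_J$ consist of $M_i\cap B_J$ and the ends of the cells $I_j$ with $j\in J$. If $g'$ is defined by a bound, use $M_i\cap Z$ in place of these ends. Starting with the $N_J$-pieces of $F_J$, apply Lemma 1 successively $r$ times, each time to the pieces defined by the marks obtained so far. This extends $N_J$ to a set $N'_J$ of size $O(|N_J|+1)$. Mark all of $N'_J$.

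Each index lies in $O(\log m_i)$ dyadic intervals, so we add $O(m_i\log m_i)$ marks. After treating all pairs of gauges, take the closure to obtain $M_{i+1}$.

*Verification.* Let $(g,u)$ and $(g',w)$ be joined by an edge (E3), with $x,y$ as in the definition of opposed positions. Since the stations $x_j$ are marked, the $M_{i+1}$-piece of $(g,u)$ determines the largest $j$ with $x_j<\alpha_g(u)$.

If $j<m$, then $x_{j+1}\ge x$, and $x_{j+1}$ has a route to a station $b$ in $I_1\cup\dots\cup I_{j+1}$. As the positions are opposed, $y<b$. So, whether or not $j<m$, one of two cases holds.

- The station $\alpha_{g'}(w)$ lies in $I_{j+1}$, and this cell has at least two stations. By (P2) and (P3) there are at most $s$ choices for the $M_i$-piece of $(g',w)$.
- We have $u\in A_J$ and $w\in B_J$ for one of the $O(\log m_i)$ dyadic intervals $J$ that partition $\{1,\dots,j\}$.

In the second case $u$ has the same root path in $F_g$ and $F_J$, so we know its $N'_J$-piece in $F_J$. Since $u$ and $w$ are close, the $r$ applications of Lemma 1 leave $O(1)$ choices for the $N_J$-piece of $w$ in $F_J$.

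Let $\tau$ be the top of that piece. The root path of $w$ is the same in $F_J$ and $F_{g'}$. If $\tau\notin\Sigma$, then $w$ and $\tau$ lie in the same $M_i$-piece of $F_{g'}$. If $\tau\in\Sigma$, then the $N_J$-slab of $\tau$ determines the $M_i$-cell containing $\alpha_{g'}(w)$, and $w$ lies in one of the at most $s$ pieces meeting that cell. This proves $(*)$.

For each $M$-piece of each $F_g$, iterate $(*)$ down to $M_0$. Put into $\mathcal X$ the set of nodes of $U$ in the resulting pieces. Property 1 follows. There are $O(t\log^Rt)$ sets, and if $|U|\ge t$, each has size $O(|U|\log^Rt/t)$. The sum of their squared sizes is $O(|U|^2\log^{3R}t/t)$. Choosing $t$ large enough gives property 2. □

### 4.4 A Stable Frame

Fix a solution $D^*\ne D$. From now on, "terminal" refers to $D^*$ unless stated otherwise.

**Classes.** Take an injective labeling of $D^*$ that avoids the bounds. The bounds and the labels of terminals cut the real line into open intervals. Within each interval, reorder the nodes according to $\pi$. The result $\sigma$ is again a labeling, since arcs between non-terminals belong to $D$.

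Two free nodes are in the same *class* if they compare in the same way with every bound and every terminal under $\sigma$, and with every terminal under $\pi$. There are at most $\Lambda=(4k+p+1)(4k+1)$ classes. Each is an interval of $\sigma$ on which $\sigma$ and $\pi$ agree, and each terminal is a class by itself. Moreover:

> **(C)** A path of $D[W]$ with distinct ends in one class contains no terminal. It is therefore a path of $D^*$ and stays in that class.

An *event* on a path of $D[W]$ is a terminal or an arc between different classes. Since $\sigma$ increases along subpaths without terminals, a path has at most $E=(2k+1)(\Lambda+3)$ events.

**The sequence of frames.** The following construction does not depend on $D^*$. The frame $\mathcal P_0$ is a single free node, chosen to be the root of $T_0$ if that root is free. Given $\mathcal P_j$ with $s$ paths, apply Lemma 4 with
$$R=(2k+sE)(2r+s+2k+4),\qquad \varepsilon=2^{-j-2}.$$
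Denote the resulting family by $\mathcal X_j$. The frame $\mathcal P_{j+1}$ consists of the cells of the paths of $\mathcal P_j$ and the following *new paths*.

1. For each $F\in\mathcal F$, apply Lemma 3 to its pieces. Partition the inner nodes of each resulting root path into at most $p+1$ paths of $D$, and add these paths.
2. A *block* is a cell, a single end of a cell, or a station defined by a bound. For all blocks $A,B$ such that $D$ has a route from $A$ to $B$, choose two such routes as *witnesses*: one with the $\pi$-latest start and one with the $\pi$-earliest end. Add their interiors.

A path or block is *dirty* if it contains a terminal, and *clean* otherwise. The *territories* of a frame are the components of the subgraph of $G$ induced by the inner nodes and the nodes of dirty paths. A *cluster* is the set of terminals in a territory, if that set is non-empty.

The frame $\mathcal P_j$ is *stable* if

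- **(S1)** all new paths of $\mathcal P_{j+1}$ are clean;
- **(S2)** every dirty path of $\mathcal P_j$ has all its events within one cell;
- **(S3)** $\mathcal P_j$ and $\mathcal P_{j+1}$ have the same clusters.

**Lemma 5** (stability). *There is a stable frame $\mathcal P_j$ with $j$ bounded.*

*Proof.* Each failure of (S1) moves a terminal into $\Sigma$, so there are at most $2k$ such failures. Territories only shrink or split, so (S3) fails at most $2k$ times.

Consider a run of frames satisfying (S1), starting at a frame with $s$ paths. Sum the number of events on $P$ over all pairs of a terminal and a frame path $P$ containing it. This sum starts at no more than $2ksE$. It never increases during the run, and it decreases whenever (S2) fails. Finally, the size of $\mathcal P_j$ is at most a computable function of $j,k,p,d,h$. □

Fix a stable frame. All notions below refer to it and its marks. Stability has three consequences.

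- **(F1)** *Terminals in one cluster are close.* By (S3) they lie in one territory of the next frame. They are therefore connected through at most $s$ dirty cells and at most $s+1$ components of the inner nodes of that frame. In each $F\in\mathcal F$, such a cell meets at most $s$ pieces, and such a component meets fewer than $h$.
- **(F2)** *In $F_g$, all descendants of an inner terminal lie in its piece.* The inner nodes on root paths of marks lie on new paths, which are clean.
- **(F3)** *A witness between clean blocks is a route of $D^*$.* It contains no terminal.

A clean cell is *calm* if it lies in one class, and *hot* otherwise. By (S2), hot cells lie on clean paths. A node of $\Sigma$ is *calm* if it lies in a calm cell. Otherwise it is *hot* if it lies in a hot cell, and *private* if it does not. For a calm or hot node $a$, fix a cell $I(a)$ of the corresponding kind containing it. The *gauges of $a$* are those of the path of $I(a)$.

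Nodes $z\in Z$ also count as calm. When $z$ starts a route, $\sigma(z)$ means $\mathrm{out}(z)$, and when it ends a route, $\sigma(z)$ means $\mathrm{in}(z)$. If this value is finite, the gauge of $z$ is the one defined by that bound, and $I(z)$ is its station.

Every terminal is inner or private. The inner and private nodes of any route lie in one territory.

**Lemma 6** (witnesses). *Let $D$ have a route from $a$ to $b$. Suppose that*

- *$x=a$ is calm, or $x$ is the last node of a cell of a clean path on which $a$ lies at or after $x$; and*
- *$y=b$ is calm, or $y$ is the first node of a cell of a clean path on which $b$ lies at or before $y$.*

*Then $\sigma(x)<\sigma(y)$.*

*Proof.* Suppose first that $a,b\in\Sigma$. There is a clean block containing $a$ whose nodes all lie in the class of $x$ or in later classes: take $I(a)$, or $\{x\}$, or a cell after $x$. Choose a block containing $b$ symmetrically. By (F3), the class of $x$ is not after the class of $y$. If the classes are equal, use $\pi(x)\le\pi(a)<\pi(b)\le\pi(y)$.

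For an end in $Z$, the claim is trivial if its value is infinite. Otherwise use its station as the block. The witness gives a strict inequality, and all nodes of a class compare in the same way with every bound. □

**Active gauges.** If a cluster $C$ meets $\Sigma$, every gauge is *active* for $C$.

Suppose that $C$ consists of inner nodes, and let $u\in C$ with $\alpha_g(u)$ defined. If $g$ is a path, it is clean, because a dirty path would belong to the territory of $C$. Let $\ell(g,u)$ be the $\sigma$-value of the last station in the cell of $\alpha_g(u)$ if $g$ is an out-gauge, and of the first station if $g$ is an in-gauge. An out-gauge $g$ and an in-gauge $g'$ are both *active* for $C$ if
$$\ell(g,u)\ge\ell(g',w)\quad\text{for some }u,w\in C.\tag{1}$$
By Lemma 6 and (F1), inequality (1) implies that $(g,u)$ and $(g',w)$ are joined by an edge (E3).

**Links.** An *object* is a cluster, a hot cell, or a dirty cell. There are at most $2k+sE$ objects. The positions of a cell $I$ are all $(g,v)$ with $v\in I$. The positions of a cluster $C$ are all $(g,u)$ with $u\in C$ and $g$ active for $C$.

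The positions of one object have pairwise distance at most $2r+3$ in $\Gamma$. For cells this follows from (P2) and (E2). For clusters meeting $\Sigma$ it follows from (F1) and (E2). For any other cluster with an active gauge, take an out-gauge position maximizing $\ell$ and an in-gauge position minimizing $\ell$. These two are adjacent, and every active gauge has a position adjacent to one of them. Now apply (F1).

Two objects are *linked* if they have positions at distance at most $s+2k+1$. A dirty cell is linked to the cluster of its terminals. Intersecting hot or dirty cells are linked to each other. By the choice of $R$ and Lemma 4 we obtain:

> **(L)** If all clusters lie in one component of the link relation, then some $X\in\mathcal X_j$ contains all terminals.

If there is only one cluster, (L) follows directly from (F1), using any gauge.

**Lemma 7** (paths from hot cells). *Let $I$ be a hot cell with out-gauge $g$. Let $Q$ be a path of $D^*$ from $a\in I$ to a free node $v$, whose interior consists of inner non-terminals. If $\sigma(v)<\sigma(\mathrm{last}(I))$, then $(g,a)$ and $(g,v)$ have distance at most $s+2k+1$. The symmetric statement holds for paths into $I$.*

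*Proof.* The path $Q$ belongs to $D$, so $\alpha_g(y)\ge a$ for every interior node $y$. If $\alpha_g(y)\in I$, then $y$ lies in one of the at most $s$ pieces meeting $I$, by (P3).

Otherwise $\sigma(\alpha_g(y))>\sigma(\mathrm{last}(I))>\sigma(y)$. The path in $F_g$ from $\alpha_g(y)$ to $y$ then cannot belong to $D^*$, so it contains an inner terminal. By (F2), $y$ lies in the piece of that terminal. Thus $Q-v$ meets at most $s+2k$ pieces. □

### 4.5 Splitting a Task

Assume now that the clusters do not all lie in one component of the link relation. Divide the objects into *parts* 1 and 2, each containing a cluster, with no link between the parts. A hot or private node belongs to the part of the hot or dirty cells containing it.

Color the territories with 1 and 2, so that a territory containing a cluster receives the number of its part. The other territories may be colored arbitrarily. Let $D_i^*$ be obtained from $D$ by making only the changes at clusters of part $i$. Its cost $k_i$ is positive, and $k_1+k_2\le k$.

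**Rounding the labeling.** Two nodes are in the same *tier* if they are in the same class and compare in the same way under $\pi$ with every end of every cell. There are boundedly many tiers, and each is an interval of $\sigma$. Terminals and ends of cells form singleton tiers.

Call the calm nodes of $\Sigma$ and the ends of hot cells *pinned*. The *core* of a tier consists of all nodes on paths of $D[W]$ between pinned nodes of that tier, including one-node paths. By (C), a core lies in its tier and contains no terminal.

Reorder each tier as follows. First come the nodes not reachable from the core within the tier, then the core, and then the remaining nodes. Keep the order $\pi$ in the first and last group, and give all nodes of the core one common value. Call the resulting map $\lambda$.

The map $\lambda$ orders distinct tiers and bounds as $\sigma$ does. Distinct nodes have equal values only within a core. Along an arc of $D^*[W]$, it increases strictly unless both ends lie in one core. On $Z$ we let $\lambda=\sigma$.

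**Boundary values.** Fix $i\in\{1,2\}$. Call the terminals, hot nodes, and private nodes of part $i$ *own*, and those of the other part *foreign*. Define two values for each anchor $a$.

| anchor $a$ | $a^+$ | $a^-$ |
|---|---|---|
| in $Z$ | $\mathrm{out}(a)$ | $\mathrm{in}(a)$ |
| in $\Sigma$, calm or own | $\lambda(a)$ | $\lambda(a)$ |
| foreign and hot | $\lambda(\mathrm{last}(I(a)))$ | $\lambda(\mathrm{first}(I(a)))$ |
| foreign and private | $-\infty$ | $+\infty$ |

A route from $a$ to $b$ is *critical* if $a^+\ge b^-$. No end of a critical route is foreign and private.

**Lemma 8** (critical routes).

1. *A critical route of $D$ with no own end contains no own terminal.*
2. *A critical route of $D_i^*$ contains no own terminal. If it has an own end, then both ends lie in one core.*

*Proof.* Consider a critical route from $a$ to $b$. When its ends are not private, let $g$ be the out-gauge of $a$ and $g'$ the in-gauge of $b$. We begin with two claims.

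*Claim A. Suppose that the route belongs to $D$ or $D^*$ and meets a cluster $C$. If $a$ is hot, its out-gauge is active for $C$. If $b$ is hot, its in-gauge is active for $C$.*

This is clear if $C$ meets $\Sigma$. Otherwise neither end lies on a dirty path. Criticality gives $\lambda(\mathrm{last}(I(a)))\ge\lambda(\mathrm{first}(I(b)))$. The same holds for $\sigma$, since ends of cells are singleton tiers. If $u$ and $w$ are the first and last terminals on the route, then
$$\ell(g,u)\ge\sigma(\mathrm{last}(I(a)))\ge\sigma(\mathrm{first}(I(b)))\ge\ell(g',w),$$
which is (1).

*Claim B. Suppose that the route belongs to $D$, has no private end, and contains a terminal $u$. Then it has a hot end $e$ such that $I(e)$ is linked to the cluster of $u$.*

If $a$ is hot and $\alpha_g(u)\in I(a)$, this follows from (P3) and Claim A. The same applies to $b$. Suppose that neither case holds.

If $a$ is hot, put $x=\mathrm{last}(I(a))$ and replace the part of the route before $u$ by a path from $\alpha_g(u)$, which lies after $x$. If $a$ is calm, put $x=a$. Treat $b$ symmetrically to obtain $y$. Lemma 6 gives $\sigma(x)<\sigma(y)$, whereas $\lambda(x)\ge a^+\ge b^-\ge\lambda(y)$.

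So $x$ and $y$ are distinct nodes of one tier. Neither is the end of a cell, and therefore $x=a$ and $y=b$. The route through $u$ now contradicts (C). This proves Claim B.

Statement 1 follows from Claim B, since an own cluster is not linked to a foreign cell.

For statement 2, suppose first that the route contains an own terminal. Then it contains no foreign terminal and is a route of $D^*$. Let $u$ and $w$ be its first and last terminals. If $a^+>\lambda(u)$, then $a$ must be foreign and hot. Lemma 7 and Claim A would then link $I(a)$ to the cluster of $u$, which is impossible. By symmetry,
$$a^+\le\lambda(u)\le\lambda(w)\le b^-.$$
Criticality forces equality throughout. The value of a terminal is shared with no other node and no bound, so $a=u=w=b$. This gives a cycle in $D^*[W]$, a contradiction.

The route therefore has no own terminal and belongs to $D$. Suppose that it has an own end. By symmetry we may assume that this end is $a$.

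Assume that the route contains a foreign terminal. Then neither end is private, so $a$ is hot. By Claim B, $b$ is foreign and hot. Let $v$ be the successor of $a$ on the route; it is inner, and $\alpha_{g'}(v)\le b$.

If $\alpha_{g'}(v)$ lies in a cell before $I(b)$, consider the witness from $I(a)$ to that cell with the latest start. By (F3) it gives $\sigma(a)<\sigma(\mathrm{first}(I(b)))$, contradicting criticality. Hence $\alpha_{g'}(v)\in I(b)$. By (P3), the cells $I(a)$ and $I(b)$ are linked, again a contradiction.

So the route contains no terminal and belongs to $D^*$. If $b$ were foreign and hot, then $a\notin I(b)$, and criticality would give $\sigma(a)>\sigma(\mathrm{first}(I(b)))$. Lemma 7 would link $I(b)$ to a cell of part $i$ containing $a$. Thus $b^-=\lambda(b)$ and $\lambda(a)\ge\lambda(b)$. On a route of $D^*$ this is possible only if both ends lie in one core. □

**The two tasks.** Call an anchor *fixed* unless it is an own node outside all cores. Let $Y$ be the set of inner nodes on those critical routes of $D$ that have no own end or have both ends in one core. The ends of these routes are fixed. Task $i$ is defined as follows.

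- Its frozen set $Z_i$ consists of the fixed anchors and $Y$.
- For a fixed anchor $a$, put $\mathrm{out}_i(a)=a^+$ and $\mathrm{in}_i(a)=a^-$.
- For $y\in Y$, let $\mathrm{out}_i(y)$ be the maximum of $a^+$ over fixed anchors $a$ that reach $y$ in $D$ through $Y$. Let $\mathrm{in}_i(y)$ be the minimum of $b^-$ over fixed anchors $b$ that $y$ reaches through $Y$.
- The set $U_i$ consists of the inner and private nodes of $U\setminus Z_i$ in territories of color $i$. The budget is $k_i$.

By construction, $\mathrm{in}_i(y)\le\mathrm{out}_i(y)$ for all $y\in Y$.

Task $i$ has bounded order. The fixed nodes of $\Sigma$ form a union of calm cells, foreign cells, and intersections of cores with frame paths. Each of these boundedly many sets is a subpath. Every node of $Y$ is connected through $Y$ to a fixed anchor. Every new bound is the value of a core, and the condition on $T_0$ is inherited.

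**Lemma 9** (splitting). *$D_i^*$ is a solution of task $i$. Any solution of task 1 and any solution of task 2 combine to a solution of the original task.*

*Proof.* By Lemma 8(1) and (C), no own terminal lies in $Y$ or in a core. So all own terminals lie in $U_i$. By Lemma 8(2), every critical route of $D_i^*$ is a route of $D$ that lies entirely in $Z_i$. Hence a route of $D_i^*$ from $a$ to $b$ that contains a node outside $Z_i$ satisfies $a^+<b^-$.

Anchors outside $Z_i$ satisfy $a^+=a^-$, so these inequalities can be chained. This excludes cycles of $D_i^*-Z_i$ through an anchor. A cycle of inner nodes would lie in one territory, where $D_i^*$ agrees with $D$ or $D^*$, so there is no such cycle either.

Now take a walk from $z\in Z_i$ to $z'\in Z_i$ with non-empty interior outside $Z_i$. Extend it through $Y$, if necessary, to fixed anchors attaining $\mathrm{out}_i(z)$ and $\mathrm{in}_i(z')$. Splitting it into routes gives $\mathrm{out}_i(z)<\mathrm{in}_i(z')$. This proves the first assertion.

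For the second, let $D_1,D_2$ be solutions with labelings $\mu_1,\mu_2$. Since $U_1\cap U_2=\emptyset$, they combine to a modification $D'$ of cost at most $k$. Define $\mu$ on the anchors as follows. It equals $\lambda$ on $Z$ and on the cores, and it equals $\mu_i$ on the remaining anchors of part $i$.

A hot cell of part $i$ is unchanged in $D_i$, and its nodes are calm or belong to part $i$. Thus $\mu$ is non-decreasing along it. Its ends are pinned, so every hot node $a$ satisfies
$$\lambda(\mathrm{first}(I(a)))\le\mu(a)\le\lambda(\mathrm{last}(I(a))).$$
Consequently, in either task, a fixed anchor $a$ that is not foreign and private satisfies $\mu(a)\le a^+$ at the start of a route and $a^-\le\mu(a)$ at the end of a route.

We claim the following for every route $Q$ of $D'$ from $a$ to $b$:

> $(**)$ Either $\mu(a)<\mu(b)$, or $Q$ is a route of $D$ with both ends in one core.

If $Q$ belongs to $D$ and has calm ends, this follows from Lemma 6. Otherwise choose $i$ as follows. If $Q$ has a private end or an arc outside $D$, let $i$ be the color of the territory of its inner and private nodes. In the remaining case, let $i$ be the part of a hot end. Then $Q$ is a route of $D_i$ without a foreign private end.

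Suppose that $Q$ contains a node outside $Z_i$. The labeling $\mu_i$ increases strictly along these nodes. This remains true across a segment $v,y,\dots,y',v'$ with interior in $Y$, because
$$\mu_i(v)<\mathrm{in}_i(y)\le\mathrm{in}_i(y')\le\mathrm{out}_i(y')<\mu_i(v').\tag{2}$$
If $a$ is fixed, the first of these labels exceeds $a^+$. If $b$ is fixed, the last is below $b^-$. Hence $\mu(a)<\mu(b)$.

Suppose instead that $Q$ lies in $Z_i$. Then it belongs to $D$ and to $D_i^*$, and by the choice of $i$ it has an own end. By Lemma 8(2), either $\mu(a)\le a^+<b^-\le\mu(b)$ or both ends lie in one core. This proves $(**)$.

By $(**)$, a cycle of $D'[W]$ through an anchor would consist of routes of $D$, which is acyclic. A cycle of inner nodes would lie in one territory and belong to some $D_i$. It cannot lie entirely in $Y$, where nothing has changed, and otherwise it contradicts (2).

Finally, split a walk from $z\in Z$ to $z'\in Z$ with non-empty interior in $W$ into routes. The value of $\mu$ never decreases, and it increases strictly on the first route. Thus $\mathrm{out}(z)<\mathrm{in}(z')$. □

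### 4.6 The Algorithm

*Proof of Proposition 1.* Let $j_{\max}$ be the bound of Lemma 5. If $k=0$, or if $|U|$ does not exceed the bound on the thresholds of Lemma 4 for $j\le j_{\max}$, use exhaustive search. Otherwise compute the frames and collect the following candidates:

1. $D$ itself;
2. for each $j\le j_{\max}$ and each non-empty $X\in\mathcal X_j$, a recursively computed best solution with $U$ replaced by $X$;
3. for each $j\le j_{\max}$ and each *guess*, the combination of recursively computed best solutions of the two tasks of Section 4.5.

A guess specifies:

- which cells are calm, hot, or dirty, and the part of each hot or dirty cell;
- the rank of the class of each calm cell and of each end of a hot cell, and the places of the bounds among the classes;
- positive budgets with $k_1+k_2\le k$;
- a coloring of the territories, taken from a universal set for $2k$ elements.

These data determine the pinned nodes, their tiers, the cores, and the order of the cores and bounds. Only this order matters, so they determine the two tasks. There are $c\log n$ guesses, with $c$ bounded. Discard a guess if it does not produce tasks within the bound $p'$ on the order obtained in Section 4.5. Among the candidates that are solutions, return one of maximum gain.

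For correctness, let $D^*\ne D$ be a best solution, and consider a stable frame. If (L) applies, step 2 finds a solution at least as good. Otherwise some guess is correct, and by Lemma 9 step 3 finds one.

We show that the number of calls is at most $\psi(k,p)\max(1,|U|)^2\log^kn$, for a computable non-decreasing $\psi$ that also depends on $d$ and $h$. Use induction on $k$ and then on $|U|$. Since
$$\sum_j\sum_{X\in\mathcal X_j}|X|^2\le\tfrac12|U|^2,$$
step 2 contributes at most half of the claimed bound. Step 3 contributes at most $2c\,\psi(k-1,p')|U|^2\log^kn$. So it suffices that $\psi(k,p)\ge2+4c\,\psi(k-1,p')$. Each call takes FPT time, and $\log^kn\le k^{O(k)}\cdot O(n)$. □

It remains to reduce local search to tasks of bounded order.

*Proof of Theorem 1.* In each component of $S_f$, let $V_0$ be a single node. Obtain $V_{i+1}$ from $V_i$ by adding first all neighbors in $S_f$, then all descendants in $D$, and then all ancestors in $D$. *Level* $i$ is $V_i\setminus V_{i-1}$, where $V_i=\emptyset$ for $i<0$. If two nodes are adjacent in $S_f$ or joined by a path of $D$, their levels differ by at most one.

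Grow $T_0$ along with these sets, attaching descendants and ancestors along paths of $D$. A vertical path that meets $q$ levels can then be partitioned into at most $3q$ paths of $D$.

For some residue modulo $2k+1$, the levels with that residue contain no terminal of an optimal modification. Try all residues. The other levels form *bands* of at most $2k$ consecutive levels.

Consider a modification with all terminals in bands. On any cycle, consecutive terminals are adjacent or joined by a path of $D$, so they lie in one band. The whole cycle lies in that band and its two neighboring levels. Acyclicity can therefore be checked for each band separately.

For the band with levels $i,\dots,i'$, let $G=S_f[V_{i'+1}]$ and $Z=V_{i-2}$, and let $U$ be the band. Put $\mathrm{out}=-\infty$ and $\mathrm{in}=+\infty$ on $Z$. The set $Z$ is connected or empty, so this task has order at most $6k+6$. Solve it for every budget up to $k$ by Proposition 1. A knapsack computation then distributes the total budget optimally over the bands of all components. □

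## 5 Hardness Results

The first result is the standard encoding of independent sets by parent sets.

**Proposition 2.** *Exact learning is* NP-*hard on planar super-structures of maximum degree 3.*

*Proof.* Independent Set is NP-hard on planar graphs $H$ of maximum degree 3 (Garey & Johnson 1977). Put $f(v,N_H(v))=1$, and let all other scores be zero. Then $S_f=H$. Two adjacent nodes cannot both score 1, since this would create a cycle of length two. All nodes of an independent set can score 1 simultaneously. □

The next reduction is a planar counterpart of the clique reduction of Ordyniak and Szeider (2010).

**Theorem 2.** *For non-trivial $\mathbb O$, $k$-$\mathbb O$-LOCAL SEARCH is* W[1]-*hard for parameter $k$ on planar super-structures.*

*Proof.* We reduce from the following W[1]-hard problem (see Cygan et al. 2015).

> GRID TILING
>
> *Instance:* A set $S_v\subseteq\{1,\dots,n\}^2$ for each vertex $v$ of the $q\times q$ grid.
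>
> *Parameter:* The integer $q\ge2$.
>
> *Question:* Can one choose a pair from each $S_v$ so that vertical neighbors agree in the first coordinate and horizontal neighbors agree in the second?

Create a node for each grid vertex. For each grid edge $e=\{v,v'\}$ and each $a\le n$, create a node $z_{e,a}$, and let $D$ contain the arcs from $v$ and $v'$ to $z_{e,a}$.

For $\tau\in S_v$, let $P_{v,\tau}$ contain, for each grid edge $e$ at $v$, the node $z_{e,a}$ where $a$ is the coordinate of $\tau$ compared along $e$. Writing $\deg(v)$ for the degree in the grid, the non-zero scores are
$$f(z_{e,a},e)=2q^2,\qquad f(v,P_{v,\tau})=q^2\deg(v)+1.$$
The super-structure is a grid whose edges are replaced by parallel paths, so it is planar. Put $k=8q^2$.

Given a tiling, reverse the arcs from each $v$ to its set $P_{v,\tau}$. This takes at most $4q^2$ reversals, or at most $8q^2$ additions and deletions. Every node $z_{e,a}$ is now a source or a sink, so the result is acyclic. Its gain is q² > 0.

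Conversely, let $D'$ be a DAG of positive gain, and let $X$ be the set of grid vertices with positive score in $D'$. Every parent of a member of $X$ has score zero, since $D'$ has no cycle of length two. If $m$ nodes are parents of exactly one member of $X$, the gain is at most $|X|-q^2m$. Hence $X\ne\emptyset$ and $m=0$. As the grid is connected, $X$ contains all grid vertices, and their parent sets describe a tiling. □

**Corollary 1.** *Let $\mathbb O$ be non-trivial and let $\mathcal C$ be a minor-closed class. On super-structures from $\mathcal C$ the following holds, where local search is parameterized by $k$.*

| class $\mathcal C$ | exact learning | local search, bounded degree | local search, unbounded degree |
|---|---|---|---|
| omits a planar graph | polynomial | polynomial | polynomial |
| contains all planar graphs, but not all graphs | NP-hard for degree 3 | **FPT** | W[1]-hard |
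| all graphs | NP-hard for degree 3 | W[1]-hard for degree 3 | W[1]-hard |

*Proof.* The last two rows follow from Theorems 1 and 2, Proposition 2, and Theorem 6 of Ordyniak and Szeider (2013).

In the first row $\mathcal C$ has bounded treewidth (Robertson & Seymour 1986), so exact learning is polynomial (Ordyniak & Szeider 2010). Their dynamic programming approach also handles local search. A record stores a linear order of the bag and the number of operations used. For each node of the bag it stores either a parent set with non-zero score or a flag that waives the node's score.

Each edge is processed once and is given a state consistent with the record. Waiving is harmless because scores are non-negative. Compatible orders of the bags ensure acyclicity: once all bags are made into cliques, a shortest directed cycle would be a triangle inside a bag. There are polynomially many records. □

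## 6 Conclusion

We have shown that local search for Bayesian networks is fixed-parameter tractable on all bounded-degree super-structures that exclude a minor, including the planar ones on which exact learning is NP-hard. The global acyclicity constraint therefore does not obstruct efficient search of large neighborhoods on these graphs. Among minor-closed classes, the result cannot be extended unless $\mathrm{FPT}=\mathrm{W}[1]$.

Our result is a complexity classification. The function $\varphi$ produced by the sequence of frames is far too large for practical use, and it remains open whether a single-exponential dependence on $k$ is possible, even for planar super-structures. It would also be interesting to know whether the degree bound can be removed on planar super-structures when scores are sums of arc weights, a case that Theorem 2 does not cover.

## References

Abraham, I., and Gavoille, C. 2006. Object location using path separators. In *PODC 2006*.

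Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41(1).

Bonnet, É.; Kim, E. J.; Thomassé, S.; and Watrigant, R. 2022. Twin-width I: tractable FO model checking. *J. ACM* 69(1).

Chickering, D. M. 1996. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*.

Cygan, M.; Fomin, F. V.; Kowalik, Ł.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2015. *Parameterized Algorithms*. Springer.

Dujmović, V.; Morin, P.; and Wood, D. R. 2017. Layered separators in minor-closed graph classes with applications. *J. Combin. Theory Ser. B* 127. arXiv:1306.1595.

Fellows, M. R.; Fomin, F. V.; Lokshtanov, D.; Rosamond, F.; Saurabh, S.; and Villanger, Y. 2012. Local search: Is brute-force avoidable? *J. Comput. Syst. Sci.* 78(3).

Ganian, R., and Korchemna, V. 2021. The complexity of Bayesian network learning: Revisiting the superstructure. In *NeurIPS 2021*.

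Garey, M. R., and Johnson, D. S. 1977. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32(4).

Grohe, M. 2003. Local tree-width, excluded minors, and approximation algorithms. *Combinatorica* 23(4).

Grohe, M.; Kawarabayashi, K.; and Reed, B. 2013. A simple algorithm for the graph minor decomposition: Logic meets structural graph theory. In *SODA 2013*.

Grüttemeier, N.; Komusiewicz, C.; and Morawietz, N. 2021. Efficient Bayesian network structure learning via parameterized local search on topological orderings. In *AAAI 2021*. arXiv:2204.02902.

Guillemot, S., and Marx, D. 2014. Finding small patterns in permutations in linear time. In *SODA 2014*.

Heckerman, D.; Geiger, D.; and Chickering, D. M. 1995. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning* 20(3).

Mader, W. 1967. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174.

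Mählmann, N.; Ossona de Mendez, P.; Schirrmacher, N.; Siebertz, S.; Stamoulis, G.; Thilikos, D. M.; and Vigny, A. 2026. A logic for minor-free graph classes: Model checking, dependence, and combinatorial reconfiguration. arXiv:2610.05263.

Naor, M.; Schulman, L. J.; and Srinivasan, A. 1995. Splitters and near-optimal derandomization. In *FOCS 1995*.

Ordyniak, S., and Szeider, S. 2010. Algorithms and complexity results for exact Bayesian structure learning. In *UAI 2010*. arXiv:1203.3501.

Ordyniak, S., and Szeider, S. 2013. Parameterized complexity results for exact Bayesian network structure learning. *J. Artif. Intell. Res.* 46. arXiv:1402.0558.

Perrier, E.; Imoto, S.; and Miyano, S. 2008. Finding optimal Bayesian network given a super-structure. *J. Mach. Learn. Res.* 9.

Robertson, N., and Seymour, P. D. 1986. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41(1).

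Robertson, N., and Seymour, P. D. 2003. Graph minors. XVI. Excluding a non-planar graph. *J. Combin. Theory Ser. B* 89(1).

Thorup, M. 2004. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51(6).

Tsamardinos, I.; Brown, L. E.; and Aliferis, C. F. 2006. The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning* 65(1).
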